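# OBSTACLE PROBLEMS WITH COHESION IN THE PLANE: COMPUTING THE GLOBAL MINIMIZER FOR ALMOST EVERY COHESION LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex energy of a planar membrane in cohesive contact with an obstacle is considered, both in function space and for linear finite elements with an M-matrix and nodal quadrature. The known primal-dual active set method reaches a stationary point of the discrete energy. It is shown that a chain of coupled copies of this method remains monotone and finds the global minimizer for most cohesion lengths. If the elastic limit is fixed and the cohesion length avoids a set of measure at most $\sigma\le1$, accuracy $\varepsilon$ is reached after solving $O(\sigma^{-4}\log^7(1/\varepsilon))$ convex obstacle problems. The constant is independent of the mesh. On shape-regular meshes with smallest element size $h$, the exact discrete minimizer is obtained from $O(\sigma^{-4}\log^7(1/h))$ such problems. In function space, for a smooth boundary, a bounded load, and almost every cohesion length, $O(\log(1/\varepsilon))$ problems suffice, with data-dependent constants.

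**Key words.** obstacle problem with cohesion, hemivariational inequality, global minimization, primal-dual active set algorithm, spatial coupling, mesh independence

**AMS subject classifications.** 49J40, 49M29, 65K15, 90C26

## 1. Introduction.

We are concerned with the problem

$$\text{(MP)}\qquad \text{minimize } T(v):=\int_\Omega\Big(\frac D2|\nabla v|^2-fv+\kappa\min(\delta,v-\psi)\Big)dx\quad\text{over } v\in H_0^1(\Omega),\ v\ge\psi,$$

on a bounded domain $\Omega\subset\mathbb R^2$. It describes a membrane that is attracted by the obstacle $\psi$ with force density $\kappa$, the elastic limit, wherever the gap does not exceed the cohesion length $\delta$. With $\mathcal H$ the indicator function of $[0,\infty)$, the first-order condition is

$$\text{(GCP)}\qquad u\ge\psi,\qquad \lambda:=-D\Delta u-f+\kappa\mathcal H(\delta-u+\psi)\ge0,\qquad \lambda(u-\psi)=0 .$$

Because $T$ is not convex, solutions of (GCP) need not solve (MP).

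Hintermüller, Kovtunenko, and Kunisch [11] extended the primal-dual active set (PDAS) method of [10] to (GCP). Their main result [11, Theorem 2] states that, under a discrete maximum principle, the iteration started with cohesion everywhere is monotone and stops at a solution of the discretized (GCP). It gives no rate and no convergence in function space. Moreover, the limit may be far from a minimizer on all fine meshes; see section 2. Papadopoulos and Hintermüller [14] showed that, even without cohesion, the PDAS treatment of the contact condition is mesh dependent and breaks down in function space. We therefore measure work by the number of convex obstacle problems solved.

In finite dimensions, (MP) is a capped $\ell_1$ problem with a Stieltjes matrix. For this class, directional stationary points can be computed in a number of steps linear in the dimension $N$ [6]; see also [8]. Global minimizers are accessible through the reduction to submodular minimization in [1], [7]. Each function evaluation is then an obstacle problem, and the available bounds on the number of evaluations are polynomial in $N$; see [2], [3].

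In this paper we couple several copies of the iteration of [11] through a moving average. Monotonicity and finite termination are preserved for all data, and the middle copy approaches the *global* minimizer. We keep $\kappa$ fixed, regard $\delta$ as a parameter, and prove the following for $0<\sigma\le1$.

- In function space, and for linear elements with an M-matrix and nodal quadrature, accuracy $\varepsilon$ costs $O(\sigma^{-4}\log^7(1/\varepsilon))$ obstacle problems for all $\delta$ outside a set of measure at most $\sigma$. The constant depends only on $D$, $\kappa$, and $|\Omega|$ (Theorem 1).
- For the same $\delta$ and a shape-regular mesh, the exact discrete minimizer costs $O(\sigma^{-4}\log^7(1/h))$ obstacle problems (Theorem 2).
- In function space, for a smooth boundary, a bounded load, and almost every $\delta$, the cost is $O(\log(1/\varepsilon))$, with constants depending on the data and on $\delta$ (Theorem 3).

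We know of no earlier logarithmic or polylogarithmic bound for solving (MP). The exceptional set depends on the data and on the mesh, so the polynomial worst-case bounds, which hold for every $\delta$, are not superseded. Our constants are large, and we make no claim about practical running times.

The coupling scheme, and the idea of comparing a chain with its shift, come from threshold saturation in coding theory [12], [18]. The theorem in [18] treats $C^2$ recursions in $\mathbb R^N$ whose optimal state is known to be zero. It requires an averaging window proportional to $N$ divided by an energy gap. Here the recursion is discontinuous and the optimal state is unknown. The main new step is a dimension-free contraction estimate along the chain (Lemma 5), which allows a window of logarithmic length. Submodularity and the ordering of minimizers go back to Topkis [17]. Differentiating the optimal value at almost every parameter is a familiar device [16]; see also [4]. Lemma 6 is related to the planar regularity theorem of Monneau and Weiss [13].

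Section 2 reduces the energy to a function of the detached set, and section 3 establishes its growth at the minimizer. Section 4 contains the algorithm and its mesh-independent analysis. Linear convergence is proved in section 5.

## 2. Obstacle problem with cohesion.

Let $D,\kappa,\delta>0$; in the notation of [11], $\kappa=\gamma/\delta$. We put $a(u,v):=D\int_\Omega\nabla u\cdot\nabla v\,dx$ and $\|v\|_a^2:=a(v,v)$, and treat two settings together.

**(C)** $H=H_0^1(\Omega)$, $f\in L^2(\Omega)$, and $\psi\in C^2(\overline\Omega)$ with $\psi\le0$ on $\partial\Omega$. The symbols $\int$, $(\cdot,\cdot)$, and $L^q$ refer to Lebesgue measure, and inequalities hold almost everywhere.

**(D)** $H$ is the space of continuous piecewise linear functions on a triangulated subdomain of $\Omega$ that vanish on its boundary, with nodal basis $\phi_1,\dots,\phi_N$. The matrix $L_{ij}=a(\phi_i,\phi_j)$ has nonpositive off-diagonal entries. The data $f,\psi$ are nodal vectors. The symbols $\int$, $(\cdot,\cdot)$, and $L^q$ refer to the measure with mass $\mu_i:=\int_\Omega\phi_i\,dx$ at the $i$th node. Inequalities and lattice operations are nodal.

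Setting (D) satisfies the hypotheses (43) and (45) of [11]. We use nodal quadrature in place of the elementwise rule (44) there, so that the discrete system is the first-order condition of an energy.

In both settings, let $K_\psi:=\{v\in H:v\ge\psi\}$, $\Pi(v):=\frac12\|v\|_a^2-(f,v)$, and $T(v):=\Pi(v)+\kappa\int\min(\delta,v-\psi)$. Problem (MP) has a solution by the direct method; see [11, Proposition 2]. We need two properties of $a$:

$$a(v,v_+)\ge a(v_+,v_+),\tag{1}$$

$$\|v\|_{L^q}\le 5D^{-1/2}\sqrt q\,|\Omega|^{1/q}\|v\|_a\qquad\text{for }q\ge2.\tag{2}$$

In (C), (1) is an equality. The Riesz potential estimates [5, Lemmas 7.12 and 7.14] give

$$\|v\|_{L^q}\le(4\pi)^{-1/2}(1+q/2)^{1/2+1/q}|\Omega|^{1/q}\|\nabla v\|_{L^2},$$

which implies (2) with $1/2$ in place of $5$. In (D), (1) is the sign condition on $L$. On a triangle with vertex $x_i$, the value $v(x_i)$ is the mean of $(12\phi_i-3)v$. Hence the nodal $L^q$-norm is at most $9$ times the Lebesgue one, and (2) follows.

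Let $\Theta$ be the set of measurable functions with values in $[0,1]$. We think of $\theta\in\Theta$ as the detached fraction and define

$$E(v,\theta):=\Pi(v)+\kappa\int\big((1-\theta)(v-\psi)+\theta\delta\big),\qquad U(\theta):=\operatorname*{argmin}_{v\in K_\psi}E(v,\theta).$$

Thus $U(\theta)$ solves the convex obstacle problem with load $f-\kappa(1-\theta)$, and it does not depend on $\delta$. Put

$$J(\theta):=E(U(\theta),\theta),\qquad V(\theta):=\kappa\,(U(\theta)-\psi-\delta).$$

For $\zeta\in L^2$, define $G\zeta\in H$ by $a(G\zeta,v)=\kappa^2(\zeta,v)$ for all $v\in H$, and set

$$\|\zeta\|_*^2:=(G\zeta,\zeta),\qquad\text{so that}\qquad\|\zeta\|_*=\sup_{v\ne0}\frac{\kappa(\zeta,v)}{\|v\|_a}.\tag{3}$$

The operator $G$ is symmetric, and it preserves positivity by (1). In particular, $0\le\zeta\le\zeta'$ implies $\|\zeta\|_*\le\|\zeta'\|_*$.

Throughout, $u^\star$ denotes a solution of (MP) and $\chi^\star:=\mathbf 1_{\{u^\star>\psi+\delta\}}$.

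**Lemma 1.** *For $\theta,\theta'\in\Theta$,*

$$J(\theta')\le J(\theta)-(V(\theta),\theta'-\theta),\tag{4a}$$

$$0\le V(\theta')-V(\theta)\le G(\theta'-\theta)\qquad\text{if }\theta\le\theta',\tag{4b}$$

$$\|U(\theta')-U(\theta)\|_a^2\le\kappa\,(\theta'-\theta,U(\theta')-U(\theta))\le\|\theta'-\theta\|_*^2,\tag{4c}$$

$$J(\theta\wedge\theta')+J(\theta\vee\theta')\le J(\theta)+J(\theta').\tag{4d}$$

*Moreover, $U(\chi^\star)=u^\star$, $J(\chi^\star)=\min J=T(u^\star)$, and*

$$T(U(\theta))-T(u^\star)\le\tfrac12\|\theta-\chi^\star\|_*^2.\tag{5}$$

*Proof.* The right-hand side of (4a) equals $E(U(\theta),\theta')$, which is at least $J(\theta')$.

Call $\bar u\in K_\psi$ a supersolution for $\theta$ if $a(\bar u,\varphi)\ge(f-\kappa(1-\theta),\varphi)$ for all $0\le\varphi\in H$. Testing the variational inequality for $U(\theta)$ with $U(\theta)\wedge\bar u$ and using (1) gives $U(\theta)\le\bar u$. If $\theta\le\theta'$, then $U(\theta')$ is a supersolution for $\theta$, and $U(\theta)+\kappa^{-1}G(\theta'-\theta)$ is one for $\theta'$. This proves (4b).

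Adding the variational inequalities for $U(\theta)$ and $U(\theta')$ and using (3) yields (4c). By (4a) and (4c), $J$ is differentiable along segments, with gradient $-V$. With $\zeta:=\theta-\theta\wedge\theta'\ge0$, (4b) gives

$$J(\theta\vee\theta')-J(\theta')=-\int_0^1(V(\theta'+t\zeta),\zeta)\,dt\le-\int_0^1(V(\theta\wedge\theta'+t\zeta),\zeta)\,dt=J(\theta)-J(\theta\wedge\theta').$$

This is (4d).

We have $T(v)=\min_\theta E(v,\theta)$, and the minimum is attained at $\mathbf 1_{\{v>\psi+\delta\}}$. Hence $(u^\star,\chi^\star)$ minimizes $E$, which gives the assertions about $\chi^\star$. Finally, let $u=U(\theta)$ and $\zeta=\theta-\chi^\star$. Then

$$T(u)\le E(u,\chi^\star)=E(u,\theta)+(V(\theta),\zeta),$$

$$E(u,\theta)+\tfrac12\|u-u^\star\|_a^2\le E(u^\star,\theta)=T(u^\star)-(V(\chi^\star),\zeta).$$

Therefore $T(u)-T(u^\star)\le\kappa(\zeta,u-u^\star)-\frac12\|u-u^\star\|_a^2$, and (3) implies (5). ∎

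A simple example shows why stationarity is not enough. Let $\psi=0$, and let $f\in(0,\kappa)$ be constant. Then $U(0)=0$, and the algorithm of [11] returns $u=0$, with $T(0)=0$. However, $v:=\kappa^{-2}Gf$ is feasible and satisfies $T(v)\le-\frac12\|v\|_a^2+\kappa\delta|\Omega|$. For all small $\delta$, this bound is negative uniformly on all sufficiently fine meshes.

## 3. Growth of the energy at the global minimizer.

Let $J_t$ be the functional $J$ with $\delta$ replaced by $t\in\mathbb R$ and with $\kappa$ unchanged. Then

$$J_t(\theta)=J(\theta)+\kappa(t-\delta)\int\theta .$$

The function $W(t):=\inf_\Theta J_t$ is concave, with slopes in $[0,\kappa|\Omega|]$. Hence $\nu:=-W''$ is a nonnegative measure of mass at most $\kappa|\Omega|$. For $\sigma>0$ we define the exceptional set

$$Z_\sigma:=\big\{t>0:\ \nu([t-r,t+r])>6\kappa|\Omega|\,r/\sigma\ \text{ for some }r>0\big\}.$$

**Lemma 2.** *The Lebesgue measure of $Z_\sigma$ is at most $\sigma$. If $\delta\notin Z_\sigma$, then $W$ is differentiable at $\delta$ and*

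$$J(\theta)-J(\chi^\star)\ge\frac{\kappa\sigma}{12|\Omega|}\Big(\int(\theta-\chi^\star)\Big)^2\qquad\text{for all }\theta\in\Theta.\tag{6}$$

*Proof.* The maximal inequality states that $\{t:\sup_r\nu([t-r,t+r])/(2r)>s\}$ has measure at most $3\nu(\mathbb R)/s$. Taking $s=3\kappa|\Omega|/\sigma$ gives the first assertion.

Suppose $W$ is differentiable at $\delta$. The affine function $t\mapsto J_t(\chi^\star)$ touches $W$ from above there, so $W'(\delta)=\kappa\int\chi^\star$. Put $\omega(r):=W(\delta)+W'(\delta)r-W(\delta+r)$. The inequality $J_{\delta+r}(\theta)\ge W(\delta+r)$ then reads

$$J(\theta)-J(\chi^\star)\ge\kappa r\int(\chi^\star-\theta)-\omega(r)\qquad\text{for all }r\in\mathbb R.\tag{7}$$

If $\delta\notin Z_\sigma$, then $\nu(\{\delta\})=0$, so $W'(\delta)$ exists, and $\omega(r)\le3\kappa|\Omega|r^2/\sigma$. Maximizing over $r$ in (7) gives (6). ∎

The algorithm requires growth in the norm $\|\cdot\|_*$, but it tolerates an additive error. For $M,\eta>0$ we consider the condition

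$$\|\theta-\chi^\star\|_*^2\le M\big(J(\theta)-J(\chi^\star)\big)+\eta\qquad\text{for all }\theta\in\Theta\text{ with }\theta\le\chi^\star\text{ or }\theta\ge\chi^\star.\tag{8}$$

We also set

$$\Lambda:=200\,\kappa^2|\Omega|^2/D,\qquad c_0:=144\,\Lambda/(\kappa|\Omega|).$$

**Lemma 3.** *We have $\|\zeta\|_*^2\le\Lambda$ whenever $|\zeta|\le1$. Furthermore:*

(i) *If $W$ is differentiable at $\delta$, then for every $\eta>0$ there is an $M$ such that (8) holds.*

(ii) *If $\delta\notin Z_\sigma$, then for every integer $b\ge1$, (8) holds with $M=c_0b/(6\sigma)$ and $\eta=2^{-b-1}\Lambda$.*

*Proof.* Let $|\zeta|\le1$ and $\alpha:=\|\zeta\|_{L^1}/|\Omega|\le1$. Hölder's inequality, (2), and (3) give

$$\|\zeta\|_*^2\le\tfrac18\Lambda\,q\,\alpha^{2-2/q}\qquad\text{for }q\ge2.\tag{9}$$

The choice $q=2$ yields $\|\zeta\|_*^2\le\Lambda\alpha\le\Lambda$. Now let $\zeta=\theta-\chi^\star$ have one sign, so that $|\int\zeta|=\alpha|\Omega|$.

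(i) Since $\omega(r)=o(r)$, there is an $r>0$ with $\omega(\pm r)\le\beta:=\kappa r|\Omega|\eta/(2\Lambda)$. If $\|\zeta\|_*^2>\eta$, then $\alpha>\eta/\Lambda$, and (7) gives $J(\theta)-J(\chi^\star)\ge\beta$. Hence $M=\Lambda/\beta$ works.

(ii) Distinguishing the cases $\alpha\ge e^{-q}$ and $\alpha<e^{-q}$, we find $\alpha^{2-2/q}\le e^2(\alpha^2+e^{-2q})$. By (9) and (6),

$$\|\zeta\|_*^2\le\frac{12\Lambda q}{\kappa|\Omega|\sigma}\big(J(\theta)-J(\chi^\star)\big)+\Lambda qe^{-2q}.$$

Take $q=b+1\le2b$ and use $qe^{-2q}\le2^{-q}$. ∎

Part (ii) is where the dimension two matters: halving $\eta$ increases $M$ only by an additive constant.

## 4. Coupled active set algorithm for solution of the problem.

We fix a number of layers $R\ge1$ and a window length $w\ge1$. Layer $k$ carries the characteristic function $\chi_k$ of a detached set. The layers $k\le0$ are held fully cohesive, and the layers $k>R$ fully detached.

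**Algorithm 1.**

(0) For all $n$, put $\chi_k^n=0$ for $k\le0$ and $\chi_k^n=1$ for $k>R$. Put $\chi_k^0=0$ for $1\le k\le R$, and set $n=0$.

(1) For $j=1,\dots,R+w-1$, compute

$$\theta_j^n=\frac1w\sum_{k=j-w+1}^{j}\chi_k^n,\qquad u_j^n=U(\theta_j^n).\tag{10}$$

(2) For $k=1,\dots,R$, let $\chi_k^{n+1}$ be the characteristic function of

$$\Big\{\frac1w\sum_{j=k}^{k+w-1}u_j^n>\psi+\delta\Big\}.\tag{11}$$

(3) If $\chi^{n+1}=\chi^n$, then STOP; else increase $n$ by one and go to Step (1).

After a stop we continue the sequence as a constant. For $w=R=1$, this is the iteration of [11] with the contact condition resolved exactly in each step.

By a *chain* we mean a sequence $(\chi_k)_{k\in\mathbb Z}$ of characteristic functions that is nondecreasing in $k$, with $\chi_k=0$ for $k\le0$ and $\chi_k=1$ for $k>R$. Its averages $\theta_j$ are defined as in (10) for all $j\in\mathbb Z$. We write $\Phi$ for the map $\chi^n\mapsto\chi^{n+1}$ defined by Steps (1) and (2). The next lemma is the classical monotone iteration argument; compare [9].

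**Lemma 4.** *For all data, each $\chi^n$ is a chain, and*

$$\chi_k^0\le\chi_k^1\le\cdots,\qquad\psi\le u_j^0\le u_j^1\le\cdots.$$

*The pointwise limit $\chi^\infty$ is the least fixed point of $\Phi$, and $u_j^n\to U(\theta_j^\infty)$ in $H$.*

*Proof.* By (4b), $\Phi$ preserves order and maps chains to chains. Since $\chi^0$ is the least possible state, the iterates increase and stay below every fixed point. Dominated convergence and (4c) give the convergence of $u_j^n$. For an increasing sequence, the strict inequality in (11) holds in the limit if and only if it holds for some $n$. Thus $\Phi(\chi^\infty)=\chi^\infty$. ∎

The following estimate shows that the part of the optimal detached set not yet found contracts along the chain. Of the properties of $J$ and $V$, its proof uses only (4a) and (4b).

**Lemma 5.** *Let $\chi^0\le\chi^1\le\cdots$ be any chains such that*

$$\sum_{j=k}^{k+w-1}V(\theta_j^n)\le0\quad\text{on }\{\chi_k^{n+1}=0\}\qquad\text{for }1\le k\le R,\ n\ge0.\tag{12}$$

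*Assume the inequality in (8) for $\theta\le\chi^\star$, and put $\zeta_k^n:=\chi^\star(1-\chi_k^n)$. Then, for all $k_0,n_0\ge0$,*

$$\big\|\zeta_{k_0+w^2}^{\,n_0+R}\big\|_*^2\le\frac{3M}{w}\big\|\zeta_{k_0}^{n_0}\big\|_*^2+\eta.\tag{13}$$

*Proof.* Write $\bar\zeta:=\zeta_{k_0}^{n_0}$ and $P(\zeta):=(G\zeta,\bar\zeta)$. The linear functional $P$ is positive, and $P(\bar\zeta)=\|\bar\zeta\|_*^2$. Define

$$y_j^n:=\chi^\star(1-\theta_j^n)=\frac1w\sum_{k=j-w+1}^j\zeta_k^n.$$

Both $\zeta_k^n$ and $y_j^n$ are nonincreasing in each index. We have $y_j^n\le\bar\zeta$ for $j\ge k_0+w$ and $n\ge n_0$, and $y_j^n=0$ for $j\ge R+w$. The proof has three steps.

(i) *Choice of an iteration and a layer.* There are $n\in\{n_0,\dots,n_0+R-1\}$ and $m\in\{k_0+w,k_0+2w,\dots,k_0+w^2\}$ such that

$$\sum_{j>k_0+w}P(y_j^n-y_j^{n+1})\le P(\bar\zeta),\qquad P(\zeta_{m-w}^{n+1}-\zeta_m^{n+1})\le\frac1wP(\bar\zeta).\tag{14}$$

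Indeed, summed over the $R$ values of $n$, the first expression telescopes to at most $\sum_{j>k_0+w}P(y_j^{n_0})\le RP(\bar\zeta)$. With $n$ fixed, the second expression summed over the $w$ values of $m$ is at most $P(\zeta_{k_0}^{n+1})\le P(\bar\zeta)$.

(ii) *A path to the minimizer.* For $j\ge m$, let

$$\xi_j:=\frac1w\sum_{k=j-w+1}^{j}\chi^\star\chi_{\max(k,m)}^{n+1}.$$

Then $\xi_m=\chi^\star-\zeta_m^{n+1}$, and $\xi_j=\chi^\star$ for large $j$. For $j>m$, put $d_j:=\xi_j-\xi_{j-1}$. All $d_j$ vanish where $\zeta_m^{n+1}=0$.

At a point $x$ with $\zeta_m^{n+1}(x)=1$, let $k\in\{m,\dots,R\}$ be the last index with $\chi_k^{n+1}(x)=0$. Then $d_j(x)=1/w$ for $k<j\le k+w$, and $d_j(x)=0$ otherwise. Together with (12), this shows

$$0\le d_j\le\frac1w\bar\zeta,\qquad\sum_{j>m}d_j\le\bar\zeta,\qquad\sum_{j>m}V(\theta_{j-1}^n)\,d_j\le0.\tag{15}$$

(iii) *The energy along the path.* By (4a), $J(\xi_{j-1})-J(\xi_j)\le(V(\xi_j),d_j)$. We sum over $j$ and use (15). Since $\chi^\star\theta_{j-1}^n$ lies below both $\theta_{j-1}^n$ and $\xi_j$, two applications of (4b) give

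$$J(\xi_m)-J(\chi^\star)\le\sum_{j>m}\big(V(\xi_j)-V(\chi^\star\theta_{j-1}^n),d_j\big)\le\sum_{j>m}\big(G(\xi_j-\chi^\star\theta_{j-1}^n),d_j\big).$$

We split

$$\xi_j-\chi^\star\theta_{j-1}^n=(\xi_j-\chi^\star\theta_j^{n+1})+(y_{j-1}^n-y_j^{n+1}).$$

Both terms are nonnegative, and the first is at most $\zeta_{m-w}^{n+1}-\zeta_m^{n+1}$. The first two relations in (15) now yield

$$J(\xi_m)-J(\chi^\star)\le P(\zeta_{m-w}^{n+1}-\zeta_m^{n+1})+\frac1w\sum_{j>m}P(y_{j-1}^n-y_j^{n+1}).$$

The last sum equals $P(y_m^n)+\sum_{j>m}P(y_j^n-y_j^{n+1})$. Hence, by (14), the right-hand side is at most $3P(\bar\zeta)/w$. Applying (8) to $\theta=\xi_m$ bounds $\|\zeta_m^{n+1}\|_*^2$ by the right-hand side of (13). Since $\zeta_{k_0+w^2}^{n_0+R}\le\zeta_m^{n+1}$, the proof is complete. ∎

We can now state the main result.

**Theorem 1.** *In setting (C) or (D), let $b,w\ge1$ be integers. Run Algorithm 1 with $R=2bw^2$, and put $\hat u^n:=U(\chi_{R/2}^n)$. The sequence $\hat u^n$ is nondecreasing, and $\hat u^{bR}$ is obtained from at most $8b^3w^4$ obstacle problems. Moreover:*

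(i) *For all but countably many $\delta$, (MP) has a unique solution $u^\star$, and $\sup_{n\ge bR}\|\hat u^n-u^\star\|_a\to0$ as $b,w\to\infty$.*

(ii) *If $\delta\notin Z_\sigma$ and $w\ge c_0b/\sigma$, then $u^\star$ is unique and, for $bR\le n\le\infty$,*

$$\|\hat u^n-u^\star\|_a^2\le\|\chi_{R/2}^n-\chi^\star\|_*^2\le4\Lambda\,2^{-b},\qquad T(\hat u^n)-T(u^\star)\le2\Lambda\,2^{-b}.\tag{16}$$

*In particular, for $\sigma\le1$ and $\delta\notin Z_\sigma$, accuracy $\varepsilon\le1/2$ in norm and in energy costs $O(\sigma^{-4}\log^7(1/\varepsilon))$ obstacle problems. The constant depends only on $D$, $\kappa$, and $|\Omega|$.*

*Proof.* Monotonicity follows from Lemma 4 and (4b). The number of problems is at most $bR(R+w-1)+1\le2bR^2=8b^3w^4$.

Suppose that (8) holds and $w\ge6M$. The iterates satisfy (12) by (11). We apply Lemma 5 $b$ times, starting from $k_0=n_0=0$, where $\|\zeta_0^0\|_*^2\le\Lambda$. This gives

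$$\|\chi^\star(1-\chi_{R/2}^n)\|_*^2\le2^{-b}\Lambda+2\eta\qquad\text{for }n\ge bR.\tag{17}$$

To estimate the part of $\chi_{R/2}^n$ outside the optimal set, we reflect the problem. The pair $\tilde J(\theta):=J(1-\theta)$, $\tilde V(\theta):=-V(1-\theta)$ satisfies (4a) and (4b), and $\tilde J$ satisfies (8) at $1-\chi^\star$. Fix $n$ and define the chain $\tilde\chi_k:=1-\chi_{R+1-k}^n$. Its averages are $\tilde\theta_j=1-\theta_{R+w-j}^n$, so that

$$\sum_{j=k}^{k+w-1}\tilde V(\tilde\theta_j)=-\sum_{j=R+1-k}^{R+w-k}V(\theta_j^n).$$

Let $1\le k\le R$. On $\{\tilde\chi_k=0\}$ we have $\chi_{R+1-k}^{n+1}\ge\chi_{R+1-k}^n=1$, and so this expression is negative by (11). Thus the constant sequence $\tilde\chi,\tilde\chi,\dots$ satisfies (12) for the reflected problem. Applying Lemma 5 again $b$ times and using $\chi_{R/2}^n\le\chi_{R/2+1}^n$, we obtain

$$\|(1-\chi^\star)\chi_{R/2}^n\|_*^2\le2^{-b}\Lambda+2\eta.\tag{18}$$

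The function $\chi_{R/2}^n-\chi^\star$ is the difference of the nonnegative functions in (18) and (17). Because $G$ preserves positivity, the mixed term in its squared norm is nonpositive. Hence

$$\|\chi_{R/2}^n-\chi^\star\|_*^2\le2^{1-b}\Lambda+4\eta\qquad\text{for }n\ge bR,$$

and the bound passes to the limit $n\to\infty$.

The concave function $W$ is differentiable outside a countable set. Lemma 3(i) and (4c) therefore give the convergence in (i). It holds for every solution $u^\star$, with the same iterates, so the solution is unique. Lemmas 2 and 3(ii), together with (4c) and (5), give (ii). For the last assertion, take $b=O(\log(1/\varepsilon))$ and $w=\lceil c_0b/\sigma\rceil$. ∎

### 4.1. Termination in finite dimensional subspaces.

In setting (D), the obstacle problems may be replaced by single PDAS steps, as in [11]. Let $c>0$, and let $F_j^n$ be the vector with entries $\mu_i\,(f-\kappa(1-\theta_j^n))(x_i)$.

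**Algorithm 2.** Choose arbitrary sets of nodes $A_j^0$ for $j=1,\dots,R+w-1$. Proceed as in Algorithm 1, but determine $u_j^n$ and $\lambda_j^n$ in Step (1) from the linear system

$$Lu_j^n-F_j^n=\lambda_j^n,\qquad u_j^n=\psi\ \text{ on }A_j^n,\qquad\lambda_j^n=0\ \text{ off }A_j^n.$$

In Step (2), also set $A_j^{n+1}=\{\lambda_j^n-c(u_j^n-\psi)>0\}$. STOP when none of the $\chi_k$ and $A_j$ changes.

For $w=R=1$, this is the algorithm of [11, Theorem 2] in setting (D), and part (i) below contains that theorem for this setting.

**Theorem 2.** *Consider setting (D).*

(i) *For all data, the iterates of Algorithm 2 satisfy*

$$\psi\le u_j^1\le u_j^2\le\cdots,\qquad A_j^1\supseteq A_j^2\supseteq\cdots,\qquad\chi_k^0\le\chi_k^1\le\cdots.$$

*The algorithm stops after at most $N(2R+w-1)+2$ steps, at the limit $\chi^\infty$ of Algorithm 1.*

(ii) *Let $\delta\notin Z_\sigma$, $w\ge c_0b/\sigma$, $R=2bw^2$, and*

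$$2^b>4\Lambda\kappa^{-2}\max_iL_{ii}/\mu_i^2.\tag{19}$$

*Then $U(\chi_{R/2})$ is exactly the global minimizer $u^\star$, both after $bR$ steps of Algorithm 1 and at the termination of Algorithm 2.*

*In particular, let $\sigma\le1$ and $\delta\notin Z_\sigma$, and let the mesh be shape regular with smallest element diameter $h\le1/2$. Then Algorithm 1 finds $u^\star$ from $O(\sigma^{-4}\log^7(1/h))$ obstacle problems.*

*Proof.* (i) Monotonicity is proved as in [11]. Since $L$ is an M-matrix, $v\ge0$ on a set $A$ and $Lv\ge0$ off $A$ imply $v\ge0$. At every node, $u_j^n=\psi$ or $\lambda_j^n=0$. Hence $u_j^n\le\psi$ on $A_j^{n+1}$, while $u_j^n\ge\psi$ and $\lambda_j^n\le0$ off $A_j^{n+1}$.

Assume $\chi^{n+1}\ge\chi^n$, which is true for $n=0$. Then $u_j^{n+1}-u_j^n\ge0$ on $A_j^{n+1}$, and

$$L(u_j^{n+1}-u_j^n)=F_j^{n+1}-F_j^n-\lambda_j^n\ge0\quad\text{off }A_j^{n+1}.$$

Therefore $u_j^{n+1}\ge u_j^n$. It follows that $u_j^{n+1}\ge\psi$, $A_j^{n+2}\subseteq A_j^{n+1}$, and $\chi^{n+2}\ge\chi^{n+1}$, which completes the induction.

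From $n=1$ on, each of the $N(2R+w-1)$ binary entries describing these sets changes at most once. This bounds the number of steps. At termination $u_j^n\ge\psi$ and $\lambda_j^n\ge0$, so $u_j^n=U(\theta_j^n)$ and $\chi^n$ is a fixed point of $\Phi$. The maximum principle also gives $u_j^n\le U(\theta_j^n)$ for every $n$, whence $\chi^n\le\chi^\infty$ by induction. Since $\chi^\infty$ is the least fixed point, equality holds at termination.

(ii) If a characteristic function $\chi$ differs from $\chi^\star$ at the $i$th node, the choice $v=\pm\phi_i$ in (3) gives $\|\chi-\chi^\star\|_*^2\ge\kappa^2\mu_i^2/L_{ii}$. For $\chi=\chi_{R/2}^n$ with $bR\le n\le\infty$, this is excluded by (16) and (19).

On a shape-regular mesh, $L_{ii}\le CD$ and $\mu_i\ge h^2/C$. So (19) holds with $b=4\log_2(1/h)+O(1)$. ∎

The step count of Algorithm 2 depends on the mesh, in accordance with [14]. The mesh-independent bounds concern Algorithm 1, whose subproblems may be given to any solver for the convex obstacle problem.

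## 5. Linear convergence in function space.

We return to setting (C) and assume in addition that $\partial\Omega$ is smooth and $f\in L^\infty(\Omega)$. By the Lewy–Stampacchia inequality and elliptic regularity [15], the functions $\Delta U(\theta)$, $\theta\in\Theta$, are bounded in $L^\infty(\Omega)$, and the functions $U(\theta)$ are bounded in $C^1(\overline\Omega)$. We put

$$z:=u^\star-\psi-\delta .$$

Our aim is to show that, for almost every $\delta$, the uncoupled iteration converges linearly once Algorithm 1 has brought it near $u^\star$.

**Lemma 6.** *Let $\delta\notin Z_\sigma$ for some $\sigma>0$, and suppose $-\delta$ is not a critical value of $\psi|_{\partial\Omega}$. Then $\nabla z\ne0$ on $\{x\in\overline\Omega:z(x)=0\}$.*

*Proof.* On $\partial\Omega$ we have $z=-\psi-\delta$, so the tangential derivative does not vanish where $z=0$. Suppose that $z$ and $\nabla z$ vanish at an interior point, which we take as the origin.

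(i) Let $S=\{0<z\le\rho\}$ and $\theta=\chi^\star-\mathbf 1_S$, or let $S=\{-\rho\le z\le0\}$ and $\theta=\chi^\star+\mathbf 1_S$. By (4a), $J(\theta)-J(\chi^\star)\le\kappa\rho|S|$. Comparing with (6), we obtain

$$|\{|z|\le\rho\}|\le24|\Omega|\rho/\sigma\qquad\text{for all }\rho>0.\tag{20}$$

(ii) We claim that $z$ has a zero on every small circle $\partial B_r$. If it has none, the harmonic function $\tilde z$ with the same values on $\partial B_r$ has one sign. Since $\Delta z$ is bounded, $|z-\tilde z|\le Cr^2$ in $B_r$, and so $|\tilde z(0)|\le Cr^2$. Harnack's inequality gives $|z|\le C_1r^2$ on $B_{r/2}$, with $C_1>0$ independent of $r$.

Fix $r_0$ such that $z\ge-\delta/2$ on $\overline B_{r_0}\subset\Omega$. Let $\varphi$ equal $1$ on $B_{r/2}$, equal $\log(r_0/|x|)/\log(2r_0/r)$ on $B_{r_0}\setminus B_{r/2}$, and vanish elsewhere. For $t=2C_1r^2$ and small $r$, both functions $u^\star\pm t\varphi$ are feasible. Therefore

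$$0\le T(u^\star+t\varphi)+T(u^\star-t\varphi)-2T(u^\star)=t^2\|\varphi\|_a^2-\kappa\int(t\varphi-|z|)_+\le\frac{8\pi DC_1^2r^4}{\log(2r_0/r)}-\frac{\pi\kappa C_1r^4}{4}.$$

This is false for small $r$, which proves the claim.

(iii) A function with bounded Laplacian has a locally log-Lipschitz gradient; apply [5, Theorem 3.9] to mollifications. Thus $|\nabla z|\le Cr\log(1/r)$ on $\partial B_r$ for small $r$. By (ii), there is an $r_1>0$ such that, for $r<r_1$, the set $\{|z|\le\rho\}$ contains an arc of $\partial B_r$ of length $\min\{2\pi r,\rho/(Cr\log(1/r))\}$. Consequently,

$$\liminf_{\rho\downarrow0}\frac{|\{|z|\le\rho\}|}{\rho}\ge\int_0^{r_1}\frac{dr}{Cr\log(1/r)}=\infty,$$

which contradicts (20). ∎

**Lemma 7.** *Under the assumptions of Lemma 6, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that*

$$\|G\mathbf 1_S\|_{L^\infty}\le\epsilon\rho+C_\epsilon|S|\qquad\text{for all }\rho>0\text{ and all measurable }S\subset\{|z|\le\rho\}.\tag{21}$$

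*Proof.* Extend $z$ to a $C^1$ function on $\mathbb R^2$. By Lemma 6 and compactness, there are $\rho_0,r_1>0$ with the following property. On every disc of radius $r_1$ that meets $\{|z|\le\rho_0\}\cap\overline\Omega$, some directional derivative of $z$ is bounded below by a fixed positive constant. Fubini's theorem gives

$$|S\cap B_r(x)|\le C\rho r\qquad\text{for }r\le r_1\text{ and }\rho\le\rho_0.$$

For $\rho>\rho_0$ this bound is trivial.

The kernel of $G$ is at most $C(1+|\log|x-y||)$. Summing over dyadic annuli inside $B_r(x)$ and estimating the kernel directly outside, we find

$$G\mathbf 1_S(x)\le C(1+|\log r|)(\rho r+|S|).$$

Choosing $r$ small proves (21). ∎

**Theorem 3.** *In setting (C), let $\partial\Omega$ be smooth and $f\in L^\infty(\Omega)$. For almost every $\delta>0$ there are $s_0,C>0$ and $\tau\in(0,1)$ such that the uncoupled iteration*

$$v^{n+1}=U\big(\mathbf 1_{\{v^n>\psi+\delta\}}\big),\qquad\|v^0-u^\star\|_{L^\infty}\le s_0,\tag{22}$$

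*satisfies*

$$\|v^n-u^\star\|_{L^\infty}+\|v^n-u^\star\|_a\le C\tau^n\qquad\text{for }n\ge1.$$

*Given a budget of $\mathcal N$ obstacle problems, let $b$ be the largest integer with $16b^{11}\le\mathcal N$. Compute $v^0=\hat u^{bR}$ by Algorithm 1 with $w=b^2$ and $R=2bw^2$, and spend the remaining budget on (22). For almost every $\delta$ and all sufficiently large $\mathcal N$, the result is within $C\tau^{\mathcal N/2}$ of the global minimizer in both norms.*

*Proof.* By Lemma 2 and Sard's theorem, almost every $\delta$ satisfies the assumptions of Lemma 6. Since $W'$ is monotone, we may also assume that it is differentiable at $\delta$.

(i) *A family of barriers.* For $|s|<\delta$, let $u(s)$ solve (MP) with cohesion length $\delta-s$, and put $S(s):=\{u(s)>\psi+\delta-s\}$. By Lemma 1, $u(s)=U(\mathbf 1_{S(s)})$, and $\mathbf 1_{S(s)}$ minimizes $J_{\delta-s}$. For $s'<s$, (4d) gives

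$$J_{\delta-s}(\mathbf 1_{S(s)\cup S(s')})+J_{\delta-s'}(\mathbf 1_{S(s)\cap S(s')})\le W(\delta-s)+W(\delta-s')-\kappa(s-s')\,|S(s')\setminus S(s)|.$$

Hence $S(s')\subset S(s)$ up to a null set, and $u(s')\le u(s)$. Moreover, $\kappa|S(s)|$ is a supergradient of $W$ at $\delta-s$. Thus, for some $\beta\ge0$,

$$|S(s)|=|S(0)|+\beta s+o(s)\qquad\text{as }s\to0.\tag{23}$$

(ii) *Distance between the barriers.* Let $d(s):=\|u(s)-u^\star\|_{L^\infty}$. The sets $S(s)$ and $S(0)$ differ only where $|z|\le|s|+d(s)$. We use (4b), (23), and (21) with $\epsilon=\kappa/2$. For small $|s|$ they give $\kappa d(s)\le\frac\kappa2(|s|+d(s))+C|s|$, and so

$$d(s)\le C_2|s|.$$

Let $\tau\in[1/2,1)$. By the nesting, $S(s)$ and $S(\tau s)$ differ only where $|z|\le(1+C_2)|s|$. By (23), they differ on a set of measure $\beta(1-\tau)|s|+o(s)$. Therefore

$$\kappa\|u(s)-u(\tau s)\|_{L^\infty}\le\epsilon(1+C_2)|s|+C_\epsilon\big(\beta(1-\tau)|s|+o(s)\big).$$

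Choose first $\epsilon=\kappa/(4+4C_2)$, then $\tau$ with $C_\epsilon\beta(1-\tau)\le\kappa/8$, and finally $s_0$ small. We arrive at

$$\|u(s)-u(\tau s)\|_{L^\infty}\le|s|/2\le\tau|s|\qquad\text{for }|s|\le s_0.\tag{24}$$

(iii) *Trapping the iterates.* Put $S^n:=\{v^n>\psi+\delta\}$. From $u(-s_0)\le u^\star\le u(s_0)$ and $|v^0-u^\star|\le s_0$ we get $S(-s_0)\subset S^0\subset S(s_0)$.

Suppose $S(-s)\subset S^n\subset S(s)$ with $0<s\le s_0$. Then (4b) and (24) give

$$u(-\tau s)-\tau s\le u(-s)\le v^{n+1}\le u(s)\le u(\tau s)+\tau s.$$

Hence $S(-\tau s)\subset S^{n+1}\subset S(\tau s)$. By induction, the hypothesis holds with $s=\tau^ns_0$ for every $n$. It follows that $\|v^{n+1}-u^\star\|_{L^\infty}\le C_2s$ and, by (23), that $\|\mathbf 1_{S^n}-\chi^\star\|_{L^1}\le Cs$. The first inequality in (4c) then gives $\|v^{n+1}-u^\star\|_a^2\le Cs^2$. This proves the first assertion.

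(iv) *The global phase.* With $w=b^2$, Algorithm 1 uses at most $8b^{11}\le\mathcal N/2$ obstacle problems. By Theorem 1, its output tends to $u^\star$ in $H_0^1(\Omega)$ as $b\to\infty$. The outputs are bounded in $C^1(\overline\Omega)$, so the convergence is uniform. For large $\mathcal N$, the condition on $v^0$ in (22) is therefore met, and at least $\mathcal N/2$ steps of (22) remain. ∎

The procedure in Theorem 3 requires no knowledge of $\sigma$, $s_0$, or $\tau$.
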